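# Identifiability Suffices for Convex Matrix Completion under Linear Transformations

Claude

*Autonomous unpublished manuscript*

## Abstract

Matrix completion under multiple linear transformations (MCMT) minimizes a sum of nuclear norms of linear images of the unknown matrix. Its guarantee assumes a dual certificate and leaves open which problems admit suitable transformations. We show that convexity costs no observations when the transformations may depend on the missing pattern. If the observations determine the low-rank matrices whose row and column spaces lie in an open family, then one MCMT model recovers all matrices of any compact subfamily, exactly and stably. In particular, every linear measurement map that is injective on the matrices of rank at most $r$ can be inverted on all of them by such a model. For any other semialgebraic structure, MCMT recovers every identifiable signal outside a set of arbitrarily small probability. These general models can be very large. We give models of polynomial size for unknown non-local groups and for rank-one tensors, and we prove that the dependence on the missing pattern is necessary.

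## 1. Introduction

Low-rank matrix completion has two theories. The first asks when the observations determine the matrix, and its answers are algebraic and often exact [5, 6, 7]. The second asks when nuclear norm minimization (NNM) finds the matrix, and its answers typically require random sampling, incoherence and more observations [2, 3]. The gap appears in the smallest examples. The matrix $\begin{bmatrix}1&2\\2&?\end{bmatrix}$ has the unique rank-one completion $4$, but NNM returns $1$.

Li, He, Yuan, Sun and Zhao [1] proposed MCMT, which minimizes $\sum_i\|\mathcal Q_i(X)\|_*$ for linear maps $\mathcal Q_i$. It covers non-local grouping, filtering and tensor unfolding. They bound the error on the assumption that a dual certificate exists, and they attribute their experimental gains to a better match between the transformed matrix and the missing pattern. Transformations can indeed close the gap. In the example above, dividing the second row and the second column by $4$ before taking the nuclear norm gives the correct answer.

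The basic question about the framework is how far this goes. For which structures and missing patterns do transformations exist that recover every matrix with that structure? We show that the answer is, essentially, whenever the observations determine the matrix. Our transformations depend on the structure and on the positions of the observations, but not on the observed values. The contributions are as follows.

- For low-rank matrices, identifiability is equivalent to exact and stable recovery by MCMT (Theorem 1). No randomness, incoherence or restricted isometry is assumed.
- For every semialgebraic structure, MCMT recovers all identifiable signals outside a set of probability $\varepsilon$ (Theorem 2).
- We construct models of polynomial size that perform non-local completion without block matching (Theorem 3), and that complete rank-one tensors from the optimal $O(n\log n)$ entries (Theorem 4). For the first problem, every model chosen before the missing pattern needs a constant fraction of the entries (Proposition 3).

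Theorems 1 and 2 are existence theorems. We do not bound the size of their transformations or their stability constants.

### 1.1. Related works

We first review guarantees for fixed regularizers. Sample bounds are known for NNM [2, 3] and for particular transformations, such as patch matrices with given groups [4]. Oymak et al. [9] and Mu et al. [8] showed that sums of standard norms can need polynomially more measurements than non-convex methods. Our results show that this loss is not inherent in sums of nuclear norms.

Next, we review adapted regularizers. The weighted trace norm [10] uses the sampling frequencies. The rank-correction method [11] subtracts a linear term computed from a pilot estimate, and Lemma 3 achieves a similar cancellation inside one fixed convex function. The closest universality results come from control theory: continuous maps are solution maps of parametric convex programs [12], and continuous piecewise affine maps arise from parametric linear programs [13]. Those constructions choose a general convex objective or general constraints. In MCMT the objective is a finite sum of nuclear norms of linear maps, with no auxiliary variables and no additional constraints. Proposition 2 shows that this is a real restriction.

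Several of our tools are borrowed. Replacing polynomials by larger linear matrices is classical for determinants [14, 15], and Lemma 2 does this for the nuclear norm. The density argument in Lemma 3 comes from neural network approximation [16]. The relation between sharp minimizers and stable recovery is standard [17]. Proposition 3 uses the fourth-moment and truncation method of Haagerup and Musat [18]. Lovitz [19] uses a related fourth-moment estimate to limit the ranks of linear flattenings.

## 2. Preliminaries

### 2.1. Notation

The unknown lies in a finite-dimensional real space $\mathbb E$ of matrices, tuples of matrices or tensors. We write $\|\cdot\|$ for the Frobenius norm, $\mathbb S$ for its unit sphere, and $\|\cdot\|_*$ for the nuclear norm. A *cone* is a nonempty set closed under multiplication by all real numbers.

We observe $\mathcal P(X)$, where $\mathcal P$ is an orthogonal projection with null space $\mathbb H$. In completion, $\mathcal P=\mathcal P_\Omega$ keeps the entries in $\Omega$. General linear measurements correspond to the projection onto their span.

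The one-sided directional derivative of $f$ is $f'(X;H)$. If $A=UDV^\top$ is a truncated singular value decomposition (SVD), the derivative of the nuclear norm at $A$ in direction $B$ is [20]

$$\langle UV^\top,B\rangle+\|(I-UU^\top)B(I-VV^\top)\|_*. \tag{1}$$

### 2.2. MCMT and sharp models

A *model* is a function $f(X)=\sum_{i\in[K]}\|\mathcal Q_i(X)\|_*$ with finitely many linear maps $\mathcal Q_i$. MCMT solves

$$\min_X f(X)\quad \text{s.t.}\quad \|\mathcal P(X)-\mathcal P(Y)\|\le\delta. \tag{2}$$

Models are closed under sums, positive multiples and linear substitutions. Every model is a single nuclear norm $\|\mathcal L(X)\|_*$, with $\mathcal L$ block diagonal [1].

**Definition 1.** A set $\Gamma\subset\mathbb E$ is *identifiable* if no two distinct members differ by an element of $\mathbb H$. A model $f$ is *sharp* on $\Gamma$ if, for some $c>0$,

$$f(X+H)\ge f(X)+c\|H\|\qquad\text{for all }X\in\Gamma,\ H\in\mathbb H.$$

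By convexity, sharpness is equivalent to $f'(X;H)\ge c\|H\|$. For a nonzero cone it suffices to check this on $\Gamma\cap\mathbb S$. Sharpness implies identifiability, and it gives the following error bound.

**Lemma 1.** *Let $f$ be sharp on $\Gamma$, with $f\le\ell\|\cdot\|$. If $M_0\in\mathbb E$ is feasible for (2), then every solution $\hat M$ satisfies*

$$\|\hat M-M_0\|\le2\delta+\frac{2\ell}{c}\big(\delta+\operatorname{dist}(M_0,\Gamma)\big).$$

*Proof.* Write $\hat M-M_0=H+H'$ with $H\in\mathbb H$ and $\|H'\|\le2\delta$. For $X\in\Gamma$ and $\rho=\|M_0-X\|$,

$$f(M_0)\ge f(\hat M)\ge f(X+H)-\ell(\rho+2\delta)\ge f(M_0)+c\|H\|-2\ell(\rho+\delta).\qquad\square$$

### 2.3. Examples of structures

**Example 1 (Low rank with admissible subspaces).** Let $\mathbb E$ consist of tuples $X=(X_1,\dots,X_K)$ of matrices, and fix ranks $r_i$. Let $\mathbb G$ be the compact manifold of all choices $(U,V)=(U_i,V_i)_{i\in[K]}$ of $r_i$-dimensional column and row spaces. For $\mathcal U\subset\mathbb G$, put

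$$\Gamma(\mathcal U)=\{X:\ \text{for some }(U,V)\in\mathcal U,\ \operatorname{col}X_i\subset U_i\text{ and }\operatorname{row}X_i\subset V_i\text{ for all }i\}.$$

For $K=1$, the set $\Gamma(\mathbb G)$ consists of all matrices of rank at most $r$. Strict bounds on the coherence, or the non-vanishing of prescribed minors, define open families $\mathcal U$. The singular values are unrestricted and may be zero.

**Example 2 (Unknown non-local groups).** The columns of an $n_1\times n_2$ matrix, viewed as patches, fall into unknown groups. Each group has at least $h$ columns and spans an $r$-dimensional subspace. The whole matrix may have full rank [21]. The non-local example of [1] takes the groups as given.

## 3. Identifiability

We first show that the existence of a sharp model is a local question. We then answer the local question for low-rank matrices, and finally for arbitrary structures.

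### 3.1. A local criterion

**Definition 2 (Local certificate).** A *local certificate* at $X_0\in\Gamma\cap\mathbb S$ is a matrix $R(X)$ of homogeneous polynomials of a common degree with the following property. For some $c>0$, the function $F=\|R(\cdot)\|_*$ satisfies $F'(X;H)\ge c\|H\|$ for all $H\in\mathbb H$ and all $X\in\Gamma\cap\mathbb S$ near $X_0$.

The function $F$ need not be convex, and nothing is required of it away from $X_0$. Two lemmas turn local certificates into a model. The first says that a model can reproduce the non-smooth part of $F$ exactly.

**Lemma 2.** *Let $R$ be a polynomial matrix with $\|R(-X)\|_*=\|R(X)\|_*$. There is a model $f$ such that $f-\|R(\cdot)\|_*$ is continuously differentiable on $\mathbb S$.*

The second says that the remaining gradient can be cancelled along the unobserved directions.

**Lemma 3.** *Let $\Gamma$ be a closed identifiable cone, let $g:\Gamma\cap\mathbb S\to\mathbb E$ be continuous and odd, and let $\eta>0$. There is a model $f$ with*

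$$|f'(X;H)+\langle g(X),H\rangle|\le\eta\|H\|\qquad\text{for all }X\in\Gamma\cap\mathbb S,\ H\in\mathbb H.$$

Supplements A and B contain the proofs.

**Proposition 1.** *A closed cone $\Gamma$ has a sharp model if and only if it is identifiable and has a local certificate at every point of $\Gamma\cap\mathbb S$.*

*Proof.* If $\|\mathcal L(\cdot)\|_*$ is sharp, then $\mathcal L$ is a local certificate everywhere. For the converse we may assume $\Gamma\ne\{0\}$, since the Frobenius norm is a model that is sharp on $\{0\}$.

By compactness, finitely many certificates $R_1,\dots,R_J$, of degrees $e_j$, are valid on open sets $O_j$ that cover $\Gamma\cap\mathbb S$. Scale them so that $c=1$. Each $F_j=\|R_j(\cdot)\|_*$ is even, so we may take $O_j=-O_j$. Choose $\ell>0$ with $|F_j'(X;H)|\le\ell\|H\|$ for all $j$ and all $X\in\mathbb S$.

Take even continuous functions $\chi_j\ge0$ on $\mathbb S$, supported in $O_j$, that sum to $1$ on $\Gamma\cap\mathbb S$. Approximate them within $1/(2J\ell)$ by even polynomials $w_j$ that are positive on $\mathbb S$. Lemma 2, applied to $\operatorname{diag}(w_jR_j)$, gives a model $f_1$. By homogeneity,

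$$f_1=\sum_j\tilde w_jF_j+\tilde h\quad\text{on }\mathbb E\setminus\{0\},\qquad \tilde w_j(X)=\|X\|^{1-e_j}w_j(X/\|X\|),$$

where $\tilde h$ is even and continuously differentiable. The field $g=\sum_jF_j\nabla\tilde w_j+\nabla\tilde h$ is continuous and odd. For $X\in\Gamma\cap\mathbb S$ and $H\in\mathbb H$,

$$f_1'(X;H)-\langle g(X),H\rangle=\sum_jw_j(X)F_j'(X;H)\ge\sum_j\chi_j(X)F_j'(X;H)-\tfrac12\|H\|\ge\tfrac12\|H\|.$$

Let $f_2$ be given by Lemma 3 with $\eta=1/4$. Then $f_1+f_2$ is sharp. $\square$

The local condition is not automatic, even when the missing entry is a Lipschitz, piecewise linear function of the observed ones.

**Proposition 2.** *Let $\Gamma\subset\mathbb R^4$ be the cone generated by the points $(1,x,y,|x|-|y|)$ with $|x|+|y|\le1$, and let the last coordinate be missing. Then $\Gamma$ is closed and identifiable, but has no sharp model.*

*Proof.* The first two properties are clear. Suppose $f$ is sharp, and let $\varphi=f'(e_1;\cdot)$. By (1), $\varphi$ is a linear form $\lambda$ plus a seminorm. Sharpness at points tending to $e_1$ gives

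$$\varphi(0,x,y,-z)>\varphi(0,x,y,z)\qquad\text{whenever }z=|x|-|y|\ne0.$$

Adding the inequalities for $(x,y)=(\pm1,0)$ cancels the seminorm and gives $\lambda(e_4)<0$. Adding those for $(0,\pm1)$ gives $\lambda(e_4)>0$, a contradiction. $\square$

### 3.2. Low-rank matrices

Our main result is that this obstruction never occurs for the sets of Example 1.

**Theorem 1 (Identifiability equals convex recoverability).** *For every $\mathcal P$ and every open $\mathcal U\subset\mathbb G$, the following are equivalent:*

*i) $\Gamma(\mathcal U)$ is identifiable;*

*ii) for every compact $\mathcal C\subset\mathcal U$ there is a linear map $\mathcal L$ such that $\|\mathcal L(\cdot)\|_*$ is sharp on $\Gamma(\mathcal C)$.*

*In particular, one model recovers all matrices of rank at most $r$ if and only if $\mathbb H$ contains no nonzero matrix of rank at most $2r$.*

See Supplement C for the proof.

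First, consider the assumption. Condition (i) is necessary for recovery by any method, including exhaustive rank minimization. Every uniqueness theorem for these sets therefore becomes a theorem about a convex program. For example, when $r\le n/2$, almost every set of $4nr-4r^2$ Gaussian measurements is injective on the $n\times n$ matrices of rank at most $r$ [5]. The same number now suffices for MCMT.

Second, consider the conclusion. One map $\mathcal L$ and one constant in Lemma 1 serve all of $\Gamma(\mathcal C)$, including arbitrarily ill-conditioned matrices and matrices of lower rank. These are the difficult points, because the factor $UV^\top$ in (1) is discontinuous there.

### 3.3. Extension to multiple $\mathcal Q$'s

**Corollary 1.** *Let $\mathcal Q_1,\dots,\mathcal Q_K$ be linear maps. Suppose that no nonzero $H\in\mathbb H$ has $\operatorname{rank}\mathcal Q_i(H)\le2r_i$ for all $i$. Then some model $\|\mathcal L(\mathcal Q_1(X),\dots,\mathcal Q_K(X))\|_*$ is sharp on*

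$$\{X:\operatorname{rank}\mathcal Q_i(X)\le r_i\text{ for all }i\}.$$

*Proof.* The map $\mathcal Q=(\mathcal Q_i)_i$ is injective on $\mathbb H$, and $\Gamma(\mathbb G)$ is identifiable for the null space $\mathcal Q(\mathbb H)$. Apply Theorem 1 with $\mathcal C=\mathcal U=\mathbb G$ and compose with $\mathcal Q$. $\square$

For example, take tensors of order $d$, side $n$ and Tucker rank at most $r$. By [8, Theorem 1], the hypothesis holds almost surely with $(2r)^d+2nrd+1$ Gaussian measurements. The sum of nuclear norms of the unfoldings needs order $rn^{d-1}$, and the guarantee for square reshaping is of order $r^{\lfloor d/2\rfloor}n^{\lceil d/2\rceil}$ [8]. MCMT thus attains the non-convex bound of that paper exactly.

**Corollary 2.** *Every identifiable finite union of subspaces has a sharp model.*

*Proof.* We use induction on $\dim\mathbb E$. Near $X_0\in\Gamma\cap\mathbb S$, the set $\Gamma$ agrees with the union $\Gamma_0$ of those subspaces that contain $X_0$. Let $\pi$ be the projection onto $X_0^\perp$.

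Suppose $\pi H=\pi X-\pi X'$ with $H\in\mathbb H$ and $X,X'\in\Gamma_0$. Then $H=(X+aX_0)-X'$ for some $a$, so $H=0$. Hence $\pi$ is injective on $\mathbb H$, and $\pi\Gamma_0$ is identifiable for $\pi\mathbb H$. A sharp model for this smaller problem, composed with $\pi$, gives a local certificate. Proposition 1 applies. $\square$

In particular, MCMT recovers all $k$-sparse vectors from any $2k$ measurements that determine them.

### 3.4. Extension to arbitrary structures

A set is *semialgebraic* if it is a finite Boolean combination of polynomial inequalities. This includes bounded rank in the usual tensor formats and under given transformations, as well as Example 2.

**Theorem 2 (Universality).** *Let $\Gamma$ be an identifiable semialgebraic cone, let $\mu$ be a Borel probability measure on $\mathbb E$, and let $\varepsilon>0$. There are a closed cone $\Gamma'\subset\Gamma$ with $\mu(\Gamma\setminus\Gamma')\le\varepsilon$ and a model that is sharp on $\Gamma'$.*

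See Supplement D for the proof.

Conversely, the signals that a given model recovers uniquely without noise form, together with $0$, an identifiable semialgebraic cone. Theorem 2 therefore describes the reach of MCMT up to $\varepsilon$. By Proposition 2, it would be false with $\varepsilon=0$.

To apply the theorem, start from any semialgebraic cone of structured signals. Let $\Gamma$ consist of $0$ and the members that share their observations with no other member. For example, for every missing pattern and every distribution on rank-$r$ matrices, some model succeeds with probability at least

$$\Pr(\text{the completion of rank at most } r \text{ is unique})-\varepsilon.$$

The same holds for bounded CP rank and for unknown non-local groups. The pattern is arbitrary and may omit whole rows and columns.

## 4. Models of polynomial size

### 4.1. Non-local completion without block matching

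Consider Example 2. For a set $J$ of $r+1$ columns, let $X_J$ be the corresponding submatrix, and let $I_J$ be the set of rows observed in every column of $J$. Let $W_J$ be diagonal, with entries $1$ on $I_J$ and $\varepsilon$ elsewhere. We use

$$f(X)=\sum_{|J|=r+1}\|W_JX_J\|_*. \tag{3}$$

For fixed $r$, this model has polynomial size and is read directly from $\Omega$.

Call $M_0$ *generic* if two conditions hold. Any $r$ columns of one group are independent, and every $(r+1)\times(r+1)$ submatrix has the same rank as the full columns from which it is taken. Let $s$ be the smallest nonzero singular value of these submatrices. For $J$ within one group, the kernel of $(M_0)_J$ is spanned by a unit vector $v_J$ with no zero entry. Let $\gamma$ be the smallest magnitude of an entry of any $v_J$.

**Theorem 3.** *Let $M_0$ be generic and put $L=Cr\log(n_1n_2)$, where $C$ is a sufficiently large absolute constant. Observe each entry independently with probability*

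$$p\ge\max\{(L/n_1)^{1/(r+1)},\ L/h\}.$$

*With probability at least $1-1/(n_1n_2)$, the model (3) is sharp at $M_0$ whenever*

$$0<\varepsilon<\frac{\gamma s}{2n_2^{r+1}\sqrt{n_1n_2}\,\|M_0\|}.$$

See Supplement E for the proof. Dependent columns contribute a kink of size $\varepsilon$, while independent columns contribute a slope of size $\varepsilon^2$. In this way the nuclear norm selects the groups.

Now take $r=1$ and an $n\times n^2$ matrix with $n$ groups of $n$ columns. Theorem 3 needs $p$ of order $\sqrt{\log n/n}$. No model that ignores the missing pattern comes close.

**Proposition 3.** *Let $f\not\equiv0$ be any model, of any size, chosen before $\Omega$ is drawn. Suppose that each entry is observed with probability at most $p>0$. Then some generic matrix of this form solves the noiseless problem (2) with probability at most $4\sqrt p$.*

See Supplement F for the proof.

### 4.2. Rank-one tensors

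**Theorem 4.** *Fix $d\ge2$, and let $\Omega$ consist of $2\lceil4n\log n\rceil$ independent uniform positions in $[n]^d$. With probability $1-O_d(1/\log n)$, the following holds for every $b\ge1$. Some model is sharp on all rank-one tensors whose entries are nonzero and differ in magnitude by a factor of at most $b$. It has at most $n^d$ terms, each a square matrix of side $O_d(n\log n)$.*

See Supplement G for the proof.

The order $n\log n$ is necessary for every method [22]. Rank-one completion can also be solved by linear algebra on signs and logarithms [22], but the guarantee for the semidefinite programs of Cifuentes and Li [23] needs order $n^{d/2}\sqrt{\log n}$ random entries. Our proof obtains the model by counting. We do not know how to construct it from $\Omega$ in polynomial time.

## 5. Conclusion

Once the transformations may depend on the missing pattern, MCMT has the same identifiability threshold as rank minimization. For other semialgebraic structures, the same holds outside a set of arbitrarily small probability. The main remaining question is the size of the smallest model, which we have shown to be polynomial in two cases. It is also open whether every closed identifiable semialgebraic cone can be recovered in full by a model that is not sharp.

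## Supplementary material

### A. Proof of Lemma 2

We repeatedly halve the degree and then remove the constant term.

**Halving the degree.** Pad $R$ with zeros to make it square, and suppose that its degree is at most $2k$. Put $\xi(X)=(1,X)/\sqrt2$ and $B(X)=\xi(X)^{\otimes k}\otimes I$. Then $B^\top B=I$ on $\mathbb S$, and $R=B^\top CB$ for a constant square matrix $C$. After scaling $R$, the spectral norm of $C$ is at most $1/2$. Define

$$U=\begin{bmatrix}C^\top B\\(I-CC^\top)^{1/2}B\end{bmatrix},\qquad V=\begin{bmatrix}B\\0\end{bmatrix},\qquad \tilde R=\begin{bmatrix}I&V\\U^\top&0\end{bmatrix}.$$

The degree of $\tilde R$ is at most $k$. On $\mathbb S$ we have $U^\top U=V^\top V=I$ and $U^\top V=R$.

Fix $X\in\mathbb S$, and let $\sigma_i\in[0,1/2]$ be the singular values of $R(X)$. Multiplying $U$ and $V$ on the right by orthogonal matrices does not change $\|\tilde R\|_*$, so we may assume $U^\top V=\operatorname{diag}(\sigma_i)$. The planes spanned by the pairs of columns $u_i,v_i$ are then mutually orthogonal. Hence $\tilde R$ splits into an identity block and the $3\times3$ blocks

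$$\begin{bmatrix}I_2&v_i\\u_i^\top&0\end{bmatrix}.$$

Multiply the first two rows of such a block by the reflection $J$ that exchanges $u_i$ and $v_i$. The result $\begin{bmatrix}J&u_i\\u_i^\top&0\end{bmatrix}$ is symmetric. Since $u_i^\top Ju_i=\sigma_i$, its characteristic polynomial is $\lambda^3-2\lambda-\sigma_i$.

This polynomial has exactly one positive root $\lambda(\sigma_i)$, and its roots sum to zero. The block therefore has nuclear norm $2\lambda(\sigma_i)$. The function $\lambda$ is smooth on $[0,\infty)$, with $\lambda(0)=\sqrt2$ and $\lambda'(0)=1/4$. Thus $\psi(t)=2\lambda(|t|)-|t|/2$ is $C^1$ on $\mathbb R$, and

$$\|\tilde R\|_*=\tfrac12\|R\|_*+\tfrac12\operatorname{tr}\psi\!\left(\begin{bmatrix}0&R\\R^\top&0\end{bmatrix}\right)+\text{const}\qquad\text{on }\mathbb S.$$

The map $S\mapsto\operatorname{tr}\psi(S)$ is $C^1$ on symmetric matrices, with gradient $\psi'(S)$. This is immediate for polynomials and follows for $\psi$ by $C^1$ approximation.

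**Removing the constant term.** Iterating gives a constant matrix $C_0$, a linear map $\mathcal L_0$ and $a>0$ such that $F(X)=\|C_0+\mathcal L_0(X)\|_*$ differs from $a\|R(X)\|_*$ by a $C^1$ function on $\mathbb S$.

Let $D=\dim\mathbb E$, let $x_1,\dots,x_D$ be orthonormal coordinates of $X$, and put

$$G(X)=\sum_{i=1}^Dx_i\begin{bmatrix}1&0\\0&-1\end{bmatrix}^{\otimes(i-1)}\otimes\begin{bmatrix}0&1\\1&0\end{bmatrix}\otimes I_2^{\otimes(D-i)}.$$

The coefficient matrices are symmetric, traceless and pairwise anticommuting, and each squares to $I$. So on $\mathbb S$ the eigenvalues of $G(X)$ are $\pm1$, with equal multiplicities. Consequently,

$$\|G(X)\otimes C_0+I\otimes\mathcal L_0(X)\|_*=2^{D-1}\big(F(X)+F(-X)\big)\qquad\text{on }\mathbb S.$$

The left side is a model. Since $\|R(\cdot)\|_*$ is even, dividing by $2^Da$ proves the lemma. $\square$

### B. Proof of Lemma 3

Since $\Gamma$ is an identifiable cone, the map $y(X)=\mathcal P(X)/\|\mathcal P(X)\|$ is well defined and injective on the compact set $\Gamma\cap\mathbb S$. Therefore $g$ is a continuous odd function of $y$. Extend it to the unit sphere of $\mathbb H^\perp$ by Tietze's theorem, and take the odd part.

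Let $\phi(t)=t/\sqrt{1+t^2}$. All its Taylor coefficients of odd order are nonzero. A signed measure on that sphere which annihilates every function $\phi(\langle u,y\rangle)$ therefore annihilates every $\langle u,y\rangle^{2k+1}$. It then annihilates all odd polynomials, and hence all odd continuous functions.

By the Hahn–Banach theorem, applied to each coordinate of $g$, there are finitely many $u_l,b_l$ with

$$\Big\|g(X)+\sum_l\phi(\langle u_l,y(X)\rangle)\,b_l\Big\|\le\eta/2\qquad\text{on }\Gamma\cap\mathbb S.$$

For $t>0$, define

$$f(X)=\sum_l\Big(t^2\|\mathcal P(X)\|^2+\big(t\langle u_l,\mathcal P(X)\rangle+\langle b_l,X\rangle\big)^2\Big)^{1/2}.$$

Each term is the nuclear norm of a column vector that is linear in $X$, so $f$ is a model. For $X\in\Gamma\cap\mathbb S$ and $H\in\mathbb H$,

$$f'(X;H)=\sum_l\phi\Big(\langle u_l,y(X)\rangle+\frac{\langle b_l,X\rangle}{t\|\mathcal P(X)\|}\Big)\langle b_l,H\rangle.$$

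Because $\|\mathcal P(X)\|$ is bounded below on $\Gamma\cap\mathbb S$, a sufficiently large $t$ gives the claim. $\square$

### C. Proof of Theorem 1

Any two members of $\Gamma(\mathcal U)$ lie in $\Gamma(\mathcal C)$ for a finite $\mathcal C\subset\mathcal U$, so (ii) implies (i). The final statement is the case $K=1$ and $\mathcal C=\mathcal U=\mathbb G$, because the differences of matrices of rank at most $r$ are exactly the matrices of rank at most $2r$.

We prove that (i) implies (ii) by induction on $\sum_ir_i$, for all matrix sizes and null spaces at once. Assume $\mathcal C\ne\emptyset$. Then $\Gamma(\mathcal C)$ is a closed cone, which equals $\{0\}$ in the base case. By Proposition 1, it suffices to find a local certificate at each $X_0\in\Gamma(\mathcal C)\cap\mathbb S$.

All operations below are performed separately in the $K$ components. Let $U^0,V^0$ be the column and row spaces of $X_0$. Their dimensions $s_i$ are not all zero. Choose orthonormal bases in which

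$$X_0=\begin{bmatrix}D&0\\0&0\end{bmatrix},\qquad D\text{ invertible},$$

and partition all matrices accordingly. Let $\mathcal U'$ consist of the subspaces $U^1\perp U^0$ and $V^1\perp V^0$, of dimensions $r_i-s_i$, for which $(U^0\oplus U^1,V^0\oplus V^1)\in\mathcal U$. This family is open and nonempty. Put $\mathbb H'=\{H_{22}:H\in\mathbb H\}$.

**Step 1: the smaller problem is identifiable.** Suppose $H\in\mathbb H$ and $H_{22}=B-B'$, with $B,B'\in\Gamma(\mathcal U')$. Then

$$H=\begin{bmatrix}tD+H_{11}&H_{12}\\0&B\end{bmatrix}-\begin{bmatrix}tD&0\\-H_{21}&B'\end{bmatrix}.$$

Let $(U^1,V^1)\in\mathcal U'$ contain the column and row spaces of $B$. The columns of the first matrix lie in $U^0\oplus U^1$. Its rows lie in $\operatorname{row}[\,tD+H_{11},\,H_{12}\,]+V^1$, which tends to $V^0\oplus V^1$ as $t\to\infty$. Since $\mathcal U$ is open, this matrix lies in $\Gamma(\mathcal U)$ for large $t$. The same holds for the second matrix, with rows and columns exchanged. By (i), $H=0$.

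Thus $\Gamma(\mathcal U')$ is identifiable for $\mathbb H'$. The case $B=B'=0$ also shows that $H\mapsto H_{22}$ is injective on $\mathbb H$.

**Step 2: nearby matrices reduce to the smaller problem.** Define $\mathcal C^0$ from $\mathcal C$ as $\mathcal U'$ was defined from $\mathcal U$. It is compact, so it has a compact neighborhood $\mathcal C'\subset\mathcal U'$. Consider the Schur complement

$$S(X)=X_{22}-X_{21}X_{11}^{-1}X_{12}.$$

We claim that $S(X)\in\Gamma(\mathcal C')$ for all $X\in\Gamma(\mathcal C)$ near $X_0$.

Let $(U,V)\in\mathcal C$ contain the column and row spaces of $X$. The columns of $\begin{bmatrix}0\\S(X)\end{bmatrix}$ are combinations of columns of $X$, so they lie in $U\cap(U^0)^\perp$. This space has dimensions $r_i-s_i$, because the invertibility of $X_{11}$ makes $U$ project onto $U^0$. The corresponding statements hold for rows.

Along any sequence $X\to X_0$, a subsequence of $(U,V)$ converges to some $(U^\infty,V^\infty)\in\mathcal C$ with $U^\infty\supset U^0$ and $V^\infty\supset V^0$. By comparing dimensions, the intersections converge to

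$$\big(U^\infty\cap(U^0)^\perp,\ V^\infty\cap(V^0)^\perp\big)\in\mathcal C^0.$$

They therefore eventually lie in $\mathcal C'$, which proves the claim.

**Step 3: the certificate.** By induction, some model $f=\|\mathcal L(\cdot)\|_*$ is sharp on $\Gamma(\mathcal C')$ for $\mathbb H'$. Let $c$ and $\ell$ be its constants. For $X\in\Gamma(\mathcal C)$ near $X_0$ and $H\in\mathbb H$,

$$(f\circ S)'(X;H)\ge c\|H_{22}\|-\ell\|S'(X;H)-H_{22}\|.$$

We have $S'(X_0;H)=H_{22}$. By the injectivity in Step 1, the right side is at least $c_1\|H\|$ in a smaller neighborhood, for some $c_1>0$.

Let $\Delta(X)$ be the product of $\det(X_{11})^2$ over the components, with empty determinants equal to $1$. Then $R=\Delta\cdot\mathcal L(S)$ is a homogeneous polynomial matrix. The directional derivative of $\|R(\cdot)\|_*$ is

$$\Delta(X)\,(f\circ S)'(X;H)+f(S(X))\,\Delta'(X;H).$$

Since $\Delta(X_0)>0$ and $S(X_0)=0$, this is at least $c_2\|H\|$ near $X_0$, for some $c_2>0$. So $R$ is a local certificate. $\square$

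### D. Proof of Theorem 2

Write $X=(y,z_1,\dots,z_k)$, where $y=\mathcal P(X)$ and the $z_j$ are coordinates on $\mathbb H$. By the Tarski–Seidenberg theorem, the projection $\Gamma_j$ of $\Gamma$ to $(y,z_j)$ is described by the signs of finitely many polynomials. Let $\mathcal F_j$ be the finite set of homogeneous components of these polynomials and of all their $z_j$-derivatives.

We claim that at each point of $\Gamma_j$, some $q\in\mathcal F_j$ has $q=0$ and $\partial q/\partial z_j\ne0$.

By identifiability, the point is alone in $\Gamma_j$ on its line in direction $z_j$. Some defining polynomial therefore vanishes at the point without vanishing on the whole line, since otherwise all signs would be locally constant on the line. A suitable $z_j$-derivative $q$ of it has a simple zero there.

Apply this argument to every multiple $t(y,z_j)$ with $t>0$. One $q$ serves for infinitely many $t$. As $q(ty,tz_j)$ is a polynomial in $t$, all homogeneous components of $q$ vanish at $(y,z_j)$. At least one has nonzero $z_j$-derivative there. This proves the claim.

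Partition $\Gamma\cap\mathbb S$ into finitely many symmetric Borel sets, according to which members of $\bigcup_j\mathcal F_j$ vanish. Push the restriction of $\mu$ to $\Gamma\setminus\{0\}$ forward to $\mathbb S$. By inner regularity, the parts have symmetric compact subsets that together miss mass at most $\varepsilon$. Let $\Gamma'$ be the cone generated by these subsets and $0$.

Take $X_0\in\Gamma'\cap\mathbb S$, and choose $q_j\in\mathcal F_j$ as in the claim. The compact subsets are disjoint, so each $q_j$ vanishes on $\Gamma'\cap\mathbb S$ near $X_0$. Choose integers $a_j\ge0$ so that the entries of

$$R(X)=\operatorname{diag}\big(\langle X_0,X\rangle^{a_j}q_j(X)\big)$$

have a common degree. At those nearby points, the derivative of $\|R(\cdot)\|_*$ in direction $H\in\mathbb H$ is

$$\sum_j\langle X_0,X\rangle^{a_j}\Big|\frac{\partial q_j}{\partial z_j}(X)\Big|\,|H_j|\ge c\|H\|$$

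for some $c>0$. Thus $R$ is a local certificate, and Proposition 1 applies to $\Gamma'$. $\square$

### E. Proof of Theorem 3

By Chernoff's inequality and a union bound, two events hold with the stated probability. Every $I_J$ has at least $r+1$ elements, and every row has at least $r$ observed entries in every group.

Fix $J$ and write $W_J(M_0)_J=UDV^\top$. By genericity, any $r+1$ rows in $I_J$ have the same kernel as $(M_0)_J$. The diagonal entries of $D$ are therefore at least $s$. Since $U=W_J(M_0)_JVD^{-1}$, the rows of $U$ outside $I_J$ have Frobenius norm at most $\theta=\varepsilon\|M_0\|/s$.

For $H\in\mathbb H$, the matrix $H_J$ vanishes on the rows $I_J$, so $W_JH_J=\varepsilon H_J$. By (1), the term indexed by $J$ has derivative at least $-\varepsilon\theta\|H\|$. If $J$ lies within one group, its derivative is at least $\varepsilon\|H_Jv_J\|-2\varepsilon\theta\|H\|$.

Let $(i,j)$ be the position of an entry of $H\ne0$ of largest magnitude. Form $J$ from $j$ and $r$ columns of its group that are observed in row $i$. Then

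$$\|H_Jv_J\|\ge\gamma|H_{ij}|\ge\gamma\|H\|/\sqrt{n_1n_2}.$$

Summing over the at most $n_2^{r+1}$ terms gives

$$f'(M_0;H)\ge\varepsilon\Big(\frac{\gamma}{\sqrt{n_1n_2}}-2\theta n_2^{r+1}\Big)\|H\|.$$

The coefficient is positive by the choice of $\varepsilon$. $\square$

### F. Proof of Proposition 3

Let $X_{ij}=\zeta_ju_{i,c(j)}$. Here the $\zeta_j$ are random signs, the $u_{ik}$ are standard Gaussian, and $c$ is a uniform assignment of the columns to $n$ groups of size $n$. These variables are independent of each other and of $\Omega$. The matrix $X$ is generic almost surely, and its entries are orthonormal random variables. We compare $X$ with the feasible point $\mathcal P_\Omega(X)$.

**An upper bound for the zero-filled matrix.** By symmetric dilation, write $f=\|\mathcal L(\cdot)\|_*$ with $\mathcal L$ taking symmetric values. Let $E_\alpha$ be the standard basis matrices, and put

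$$\nu=\max\Big\{\sum_\alpha\langle Y_\alpha,\mathcal L(E_\alpha)\rangle:\ Y_\alpha=Y_\alpha^\top,\ \sum_\alpha Y_\alpha^2\preceq I\Big\}>0.$$

Let $F$ be a random symmetric matrix with $\mathsf E F^2\preceq a^2I$. Let $Z$ be a random matrix whose vectorization has second-moment matrix at most $b^2I$. For every unit vector $v$, Bessel's inequality gives $\sum_\alpha\|\mathsf E[Z_\alpha F]v\|^2\le a^2b^2$. Hence

$$\mathsf E\langle F,\mathcal L(Z)\rangle\le ab\nu. \tag{4}$$

Taking $Z=\mathcal P_\Omega(X)$ and $F=\operatorname{sign}\mathcal L(Z)$ yields $\mathsf Ef(\mathcal P_\Omega X)\le\sqrt p\,\nu$.

**A fourth moment.** Take maximizers $Y_\alpha$ and put $Y=\sum_\alpha X_\alpha Y_\alpha$. For pairings $\pi,\rho$ of four positions, let $T_{\pi\rho}$ be the sum of $Y_{i_1j_1}Y_{i_2j_2}Y_{i_3j_3}Y_{i_4j_4}$ over row indices that agree along $\pi$ and column indices that agree along $\rho$. Let $T_{\pi0}$ be the corresponding sum with all four column indices equal.

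Two distinct columns share a group with probability $1/(n+1)$. Wick's formula therefore gives

$$\mathsf EY^4=\sum_\pi T_{\pi\pi}+\frac1{n+1}\sum_{\pi\ne\rho}(T_{\pi\rho}-T_{\pi0}).$$

Let $A,B,C,D$ be families of symmetric matrices, each with sum of squares at most $I$. If the sum runs over indices that agree along a pairing, or that are all equal, then

$$\Big|\sum\langle B_{j_2}A_{j_1}v,\,C_{j_3}D_{j_4}w\rangle\Big|\le\Big(\sum_j\|A_jv\|^2\Big)^{1/2}\Big(\sum_j\|D_jw\|^2\Big)^{1/2}. \tag{5}$$

For the pairing $(12)(34)$, this holds because the block rows $[B_j]_j$ and $[C_j]_j$ are contractions. In the other cases it follows from Cauchy–Schwarz.

Applied with the index $\alpha$, inequality (5) bounds the spectral norm of $T_{\pi\pi}$ by $1$. For $T_{\pi\rho}$ and $T_{\pi0}$, apply it with the row indices fixed and $v,w$ of unit length. The right side is then $a_{i_1}b_{i_4}$, where $\sum_ia_i^2\le1$ and $\sum_ib_i^2\le1$. Summing over the two free row indices gives at most $n$. Thus $\mathsf EY^4\preceq15I$.

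**A lower bound for the true matrix.** Let $\bar Y$ be $Y$ with its eigenvalues clipped to $[-2,2]$. Since $(|t|-2)_+\le t^2/8$, we have $\mathsf E(Y-\bar Y)^2\preceq\frac{15}{64}I$. By (4),

$$\nu=\mathsf E\langle Y,\mathcal L(X)\rangle\le2\,\mathsf Ef(X)+\tfrac{\sqrt{15}}8\,\nu.$$

So $\nu<4\,\mathsf Ef(X)$. Some generic realization $M_0$ therefore satisfies $\mathsf E_\Omega f(\mathcal P_\Omega M_0)<4\sqrt p\,f(M_0)$. It solves (2) only if $f(\mathcal P_\Omega M_0)\ge f(M_0)$, and Markov's inequality finishes the proof. $\square$

### G. Proof of Theorem 4

Put $k=\lceil4n\log n\rceil$. To a position $\alpha$ associate $v_\alpha=\sum_je_{j,\alpha_j}\in\mathbb Z^{d\times n}$. The *cost* of a vector is the least $\ell_1$ norm of integer coefficients that express it through the $v_\omega$ with $\omega\in\Omega$.

**Step 1: most positions have small cost.** We use the standard argument on dissociated sets. If $s$ vectors $v_\alpha$ have distinct subset sums, then

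$$2^s\le\binom{s+n}{n}^d\le\big(e(s+n)/n\big)^{dn},$$

so $s\le C_dn$. In a list of $k+1$ positions, choose a maximal sublist with distinct subset sums. Every other member is a $\{0,\pm1\}$-combination of this sublist.

By exchangeability, a fresh position fails to be such a combination of the first $k$ samples with probability at most $C_dn/(k+1)$. Let $G$ be the set of positions that are such combinations. By Markov's inequality, $G$ has density at least $1-1/(4d)$ with probability $1-O_d(1/\log n)$.

**Step 2: all positions have small cost.** Call an index of a mode *good* if more than half of its slice lies in $G$. In each mode, at most a fraction $1/(2d)$ of the indices are not good. For good indices $i,i'$ of mode $j$, two positions of $G$ carry these indices and agree in all other modes. Hence $e_{j,i}-e_{j,i'}$ has cost at most $2k$. At least half of all positions have only good indices, so some $\alpha^0\in G$ does.

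For fixed $(j,i)$, a new sample has index $i$ in mode $j$ and good indices elsewhere with probability at least $1/(2n)$. The remaining $k$ samples contain such a position for every $(j,i)$, except with probability $dne^{-k/(2n)}\le d/n$.

Comparing that position with $\alpha^0$ shows that $e_{j,i}-e_{j,\alpha^0_j}$ has cost at most $2dk$. Every $v_\alpha$ therefore has cost at most $3d^2k$.

**Step 3: the model.** For $\alpha\notin\Omega$, write

$$v_\alpha=\sum_{t=0}^sv_{\beta_t}-\sum_{t=1}^sv_{\gamma_t},\qquad\beta_t,\gamma_t\in\Omega,\quad1\le s\le3d^2k.$$

The numbers of terms differ by one because the entries of each $v_\omega$ sum to $d$. A rank-one tensor with nonzero entries then satisfies $X_\alpha=\prod_tX_{\beta_t}/\prod_tX_{\gamma_t}$.

Let $B(X)$ be the $s\times s$ lower bidiagonal matrix with diagonal $X_{\gamma_1},\dots,X_{\gamma_s}$ and subdiagonal $-X_{\beta_1},\dots,-X_{\beta_{s-1}}$. Put $u=X_{\beta_0}e_1$ and $w=X_{\beta_s}e_s$. Choose $0<\varepsilon\le1/(2\sqrt s\,b^s)$ and define the linear map

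$$\mathcal Q_\alpha(X)=\begin{bmatrix}B&\varepsilon u\\\varepsilon w^\top&\varepsilon^2X_\alpha\end{bmatrix}.$$

For a tensor in the stated class, $w^\top B^{-1}u=X_\alpha$. So $\mathcal Q_\alpha(X)$ has rank $s$, with right and left kernels spanned by $(-\varepsilon B^{-1}u,1)$ and $(-\varepsilon B^{-\top}w,1)$.

The entries of $B^{-1}u$ and $B^{-\top}w$ are products of at most $s$ ratios of entries of $X$, so they are at most $b^s$ in magnitude. Each normalized kernel vector therefore has last coordinate at least $2/\sqrt5$. It follows that the last rows of the SVD factors $U$ and $V$ have norm at most $1/\sqrt5$.

A perturbation $H\in\mathbb H$ changes only the last diagonal entry of $\mathcal Q_\alpha$. By (1), the derivative of $\|\mathcal Q_\alpha(\cdot)\|_*$ in direction $H$ is at least $(\frac45-\frac15)\varepsilon^2|H_\alpha|$. Hence $\sum_{\alpha\notin\Omega}\|\mathcal Q_\alpha(\cdot)\|_*$ is sharp. $\square$
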